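# Maximizing the Probability of Connectivity in Undirected Planar Networks: A Quasi-Polynomial Bicriteria Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to spend a budget on the links of a landscape to maximize its *probability of connectivity* (PC), the conservation index that rewards each pair of habitat patches according to the most reliable path between them. Wu, Sheldon, and Zilberstein gave an approximation scheme for trees. We treat all planar networks whose passage probabilities are the same in both directions. Our main result is a deterministic algorithm that attains $(1-\epsilon)$ times the optimal PC while exceeding the budget by a factor of at most $1+\epsilon$. It runs in time $2^{\mathrm{poly}(\log n,1/\epsilon)}$ and allows arbitrary habitat values, costs and probabilities. With no excess spending, we obtain the ratio $1/5-\epsilon$ in quasi-polynomial time, and the ratio $1-\epsilon$ if the probabilities produced by paid actions are bounded away from one. The main result fails for nonplanar networks unless NP has quasi-polynomial-time algorithms.

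## 1 Introduction

Conservation planners model a landscape as a graph of habitat patches joined by links that animals cross with some probability. Restoring a corridor or removing a barrier raises one of these probabilities at a cost. A standard measure of the outcome is the probability of connectivity (PC) of Saura and Pascual-Hortal [3]. It sums, over all pairs of patches, the product of their habitat values and the probability of the best path between them.

Wu, Sheldon, and Zilberstein [1] made PC the objective of stochastic network design in river networks. Building on their algorithm for a single source [2], they showed that rounded dynamic programming is a fully polynomial-time approximation scheme on bidirected trees with bounded habitat values. They left networks other than trees to future work. Terrestrial landscapes are such networks: maps of adjacent parcels and grids of cells are planar, but have many cycles and large treewidth. The available methods are mixed integer programs [4, 5], which take exponential time in the worst case, and greedy rules, which can be arbitrarily far from optimal [4]. We know of no earlier nontrivial approximation guarantee for PC on planar networks.

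The difficulty is that each edge has both a cost and a length, namely the negative logarithm of its probability. Many planar design problems with a single edge measure have approximation schemes, through the decompositions of Cohen-Addad [9], Cohen-Addad, Le, Pilipczuk, and Pilipczuk [10], and Le [11]. Bateni and Hajiaghayi [12] handle product weights on pairs in the Euclidean plane, again with a single measure. With two unrelated measures, Hershkowitz and Huang [6] obtain a nearly logarithmic ratio for planar single-source trees, and polylogarithmic ratios are known for many demand pairs; see [7, 8]. In our problem every patch is a source, and a good solution need not be a tree.

Our main contribution is a quasi-polynomial scheme for PC on undirected planar networks that loses a factor $1-\epsilon$ in value and $1+\epsilon$ in budget. It rests on a structure theorem: every solution can be rebuilt, at small loss, from parts that meet in polylogarithmically many vertices and whose patch sets come from a family that we can list in advance. The obstacle is that a cheap separator may be crossed very many times by an expensive, reliable path that many pairs depend on. We separate such paths from the rest of the solution *without lengthening them*, so that errors do not multiply during the recursion. The proof uses shifted layers [13], portals [14], metrics that mix cost and length (see [6]), hierarchical clustering [10], and separators that use only $O(\sqrt q)$ out of $q$ light objects [11, 15, 16].

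Section 3 gives a dynamic program over such decompositions, and Section 4 rounds it. Section 5 proves the guarantee and shows that it fails without planarity. Section 6 removes the excess spending. The results are theoretical. On trees the algorithm of [1] remains preferable, since it runs in polynomial time and allows asymmetric probabilities.

## 2 Problem Definition

The input is an undirected planar graph whose vertices are *patches*, a habitat value $h_v\ge0$ for each patch, and a budget $b$. Each link has a finite set of actions, including a free default. An action has a nonnegative cost and sets the passage probability of the link in both directions. A policy chooses one action per link. All numbers are rational, and $n$ denotes the size of the input.

We represent the actions as parallel edges. This gives a planar multigraph $G=(V,E)$ in which edge $e$ has cost $c_e$, probability $p_e$, and length $\ell_e=-\ln p_e$. Edges with $p_e=0$ are omitted. For $F\subseteq E$, let $d_F$ be the distance in $(V,F)$, and put

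$$z(F)=\sum_{s,t\in V}h_sh_t\,e^{-d_F(s,t)},\qquad OPT=\max\{z(F):c(F)\le b\}. \tag{1}$$

Every policy is an edge set. Conversely, keeping the most reliable edge of $F$ on each link, or the default if there is none, gives a policy of no greater cost and no smaller value. We therefore work with edge sets.

Up to normalization, $z$ is the PC index [3, 4]. On a tree it is the expected reward studied in [1]. On a graph with cycles, PC uses the best single path. It is not the probability that some path survives independent edge failures, and we make no claim about that objective.

**Integer Instances.** Most of our work concerns *integer instances*. Here $G$ is connected, the values $c_e,\ell_e,h_v,b$ are nonnegative integers, and an integer *range* $D\ge1$ is given. A number $N\ge2$ bounds all of these values, as well as $|V|$ and $|E|$. We write "poly" for a fixed polynomial in $\log N$ and $1/\epsilon$. For $H\subseteq E$ and $C\subseteq V$, the set $H[C]$ consists of the edges of $H$ with both ends in $C$.

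## 3 Dynamic Programming Algorithm

We assemble solutions from copies of subgraphs of $G$ that are joined at a few vertices.

A *layout* is a rooted tree in which each internal node has four children. Each node $u$ *owns* a set of patches $T_u\subseteq V$ and has a set of *portals* $X_u\subseteq V$. The children of $u$ partition $T_u$, possibly with empty parts, and have a common portal set $X'\supseteq X_u$. Each leaf also has an edge set $H_u\subseteq E$.

The graph of a leaf is a fresh copy of $(V,H_u)$. The graph of an internal node is the disjoint union of its children's graphs, with the four copies of each vertex of $X'$ identified. Thus a portal of a node has only one copy in that node's graph. A patch is represented by its copy in the leaf that owns it.

The *type* of a layout $A$ is the pair $(T,X)$ at its root. Its cost $c(A)$ is the sum of $c(H_u)$ over its leaves, and $d_A$ is the distance in its root graph. It is *complete* if every $H_u$ consists of all zero-cost edges and at most one other edge. If $A$ has type $(V,\emptyset)$ and $F$ is the union of the sets $H_u$, then

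$$c(F)\le c(A),\qquad d_F(s,t)\le d_A(s,t)\quad\text{for all }s,t. \tag{2}$$

**Evaluating a Fixed Layout.** As in [1], we summarize a partial solution by a tuple, but two of its entries are now functions. For $A$ of type $(T,X)$, let $\psi_A=(\delta_A,\nu_A,z_A)$, where

- $\delta_A$ is the matrix of distances between portals;
- $\nu_A(y)$, for $y\in\mathbb Z^X$, is the total habitat of the patches $s\in T$ with $d_A(s,x)\le y_x$ for some $x\in X$;
- $z_A(y_0,Y)$, for $y_0\in\mathbb Z$ and $Y\in\mathbb Z^{X\times X}$, is the sum of $h_sh_t$ over the pairs $(s,t)\in T^2$ such that either $d_A(s,t)\le y_0$, or $d_A(s,x)+d_A(x',t)\le Y_{xx'}$ for some $x,x'\in X$.

We also allow the threshold $-\infty$, which is the value of an empty maximum.

Let $A_1,\dots,A_4$ be the children of $A$, with types $(T_i,X')$. The matrix $\Delta$ of distances in $A$ between vertices of $X'$ is the shortest-path closure of the entrywise minimum of the $\delta_{A_i}$. It determines $\delta_A$. For $v,v'\in X'$, put

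$$y'_v=\max_{x\in X}(y_x-\Delta_{vx}),\qquad Y'_{vv'}=\max\Big\{y_0-\Delta_{vv'},\ \max_{x,x'\in X}(Y_{xx'}-\Delta_{vx}-\Delta_{x'v'})\Big\}.$$

Splitting each path at its first and last vertices in $X'$ gives

$$\nu_A(y)=\sum_i\nu_{A_i}(y'),\qquad z_A(y_0,Y)=\sum_i z_{A_i}(y_0,Y')+\sum_{i\ne j}\chi_{ij}. \tag{3}$$

Here $\chi_{ij}$ is the sum of $h_sh_t$ over $s\in T_i$ and $t\in T_j$ with $d_{A_i}(s,v)+d_{A_j}(v',t)\le Y'_{vv'}$ for some $v,v'$. Grouping these pairs by $t$ yields

$$\chi_{ij}=\sum_{t\in T_j}h_t\,\nu_{A_i}(y^t),\qquad y^t_v=\max_{v'}\big(Y'_{vv'}-d_{A_j}(v',t)\big). \tag{4}$$

Grouping them by $s$ gives the same formula with the roles of $A_i$ and $A_j$ exchanged.

**Dynamic Programming Algorithm.** Fix $J=\lfloor\log_{3/2}N\rfloor+1$. Theorem 2 below supplies a family $\mathcal T$ of $2^{\mathrm{poly}}$ subsets of $V$ and a number $k=\mathrm{poly}$. A type $(T,X)$ is *admissible* if $T\in\mathcal T$ and $|X|\le k$. A layout is admissible if it is complete and all its nodes have admissible types.

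For $j=0,\dots,J$ and each admissible type, the algorithm builds a list $\mathcal L_j(T,X)$. It contains the complete one-node layouts of that type. For $j>0$, it also contains every layout of that type whose four children come from lists with index $j-1$.

## 4 Rounded Dynamic Programming

These lists are exponentially long. Rounding each value of $\nu$ and $z$ separately would not help, because the functions have quasi-polynomially many arguments. We instead discard a layout when another one is nearly as good at every argument.

For layouts of the same type and $\theta\le1$, say that $A$ *$\theta$-dominates* $A'$ if

$$c(A)\le c(A'),\qquad \delta_A=\delta_{A'},\qquad \nu_A\ge\theta\,\nu_{A'},\qquad z_A\ge\theta^2z_{A'}. \tag{5}$$

Let $\gamma=\epsilon/(2J+2)$. The rounded algorithm, *Planar-RDP*, generates the candidates for each list as before and scans them in order of increasing cost. It keeps a candidate unless one already kept $(1-\gamma)$-dominates it.

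The objective enters only at the end. Let $\phi:[0,\infty]\to\mathbb R_{\ge0}$ be a nonincreasing *dispersal kernel* with $\phi(\infty)=0$, whose value at an integer $d$ is computable in time polynomial in $d$ and $N$. Planar-RDP selects the $A\in\mathcal L_J(V,\emptyset)$ that maximizes $\sum_{s,t}h_sh_t\phi(d_A(s,t))$ and returns the union of its edge sets.

## 5 Theoretical Analysis

Our main result is the following.

**Theorem 1.** *For every undirected planar instance of (1) and every $\epsilon\in(0,1)$, a set $F$ with $c(F)\le(1+\epsilon)b$ and $z(F)\ge(1-\epsilon)OPT$ can be computed deterministically in time $2^{\mathrm{poly}(\log n,1/\epsilon)}$.*

We first show that a good admissible layout exists. We then bound the rounding error and the running time.

**Theorem 2.** *Given an integer instance and $\epsilon\in(0,1)$, one can compute in time $2^{\mathrm{poly}}$ a family $\mathcal T$ and a number $k=\mathrm{poly}$ with the following property. Let $c(F^*)\le b$, and assign arbitrary nonnegative weights to the ordered pairs $(s,t)$ with $d_{F^*}(s,t)\le D$. Then some admissible layout $A$ of type $(V,\emptyset)$ and height at most $J$ has $c(A)\le(1+\epsilon)b$ and satisfies*

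$$d_A(s,t)\le d_{F^*}(s,t)+\epsilon D$$

*for all but an $\epsilon$ fraction of these pairs, by weight.*

We use two known tools, proved in the supplementary material for completeness. The first combines region growing [18] with reweighting as in [19]. The second appears, with $\beta=1/2$, in [11] and is close to the Voronoi separators of [16].

**Lemma 1.** *Let a graph have at most $N$ vertices and $N$ edges, and edge lengths $\lambda(e)\ge1/N$. In polynomial time one can compute $N$ partitions of its vertices into clusters, with a spanning tree $\tau_C$ of each cluster $C$, such that every path in $\tau_C$ has $\lambda$-length at most $1$. A uniformly chosen partition separates the ends of $e$ with probability at most $\kappa\lambda(e)$, where $\kappa=O(\log N)$.*

**Lemma 2.** *Let a planar graph have nonnegative vertex weights and a spanning forest of $r$ rooted trees, and let $\beta\in(0,1)$. There are $O(\sqrt r/\beta)$ paths of the forest, each from a vertex to its root, such that deleting their vertices leaves components with at most a $\beta$ fraction of the total weight.*

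### Proof of Theorem 2

Choose $\eta=\Theta(\epsilon/J)$ with a sufficiently small constant. All other hidden constants are independent of this choice. With a sufficiently large absolute constant $C_1$, put

$$q=\eta^{-2},\quad I=\lceil\log_2N\rceil,\quad \alpha=C_1\eta^{-3},\quad M=J(J\alpha)^2,\quad \sigma=\frac{\eta}{Mq(I+1)}. \tag{6}$$

Start with a single leaf of type $(V,\emptyset)$ and edge set $F^*$. In order of depth, we split every leaf that has at least two edges of positive cost.

**Invariants.** Some portals of each leaf are designated as *hubs*. A *trunk* is a walk in the current root graph that may serve many pairs. It is a concatenation of *fragments*, each of which lies in one leaf and joins two portals of that leaf.

Each pair $(s,t)$ that has not been discarded has a route of one of two forms:

- a single *open path*, inside a leaf that owns both $s$ and $t$;
- an open path from $s$ to a hub inside the leaf owning $s$, then a sequence of trunks, then an open path from a hub to $t$ inside the leaf owning $t$.

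Initially each route is a shortest path in $F^*$. An open path has the weight of its pair. We maintain the following bounds for a leaf at depth $j\le J$:

1. It has at most $j\alpha$ hubs.
2. At most $j(J\alpha)^2\le M$ trunks have fragments in it, and each has total length at most $3D$.
3. Its open paths have length at most $(1+j\eta)D\le2D$.

Once created, a trunk keeps its endpoints and never becomes longer.

Consider a leaf $u$ to be split. Write $H=H_u$ and $B=c(H)$. Step 5 will show that costs do not increase with depth, so $B\le N$. By deleting closed subwalks, we may assume that no open path or trunk uses an edge of this leaf twice.

**Step 1: Annuli.** Define

$$\lambda(e)=\frac{c_e}{\eta^2B}+\frac{\eta\,\ell_e}{D}. \tag{7}$$

Let $\tau$ be a shortest-path tree of $G$ under $\lambda$ from a fixed root. A path in $\tau$ is *vertical* if it joins a vertex to one of its ancestors. Draw $\xi$ uniformly from $[0,1)$, and group the vertices into *annuli* by the integer part of $\xi$ plus their distance from the root. A vertical path within one annulus has cost at most $\eta^2B$ and length at most $D/\eta$.

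An edge is *severed* if its ends lie in different annuli. This has probability at most $\lambda(e)$. A severed edge of $H$ is *costly* if the first term of (7) is at least the second. The expected number of costly edges is at most $2\eta^{-2}$. By invariant 3, an open path contains a severed edge that is not costly with probability at most $4\eta$.

Let $U$ be an annulus maximizing $c(H[U])$. Every other annulus $U'$ has $c(H[U'])\le B/2$.

**Step 2: Cells.** For $i=0,\dots,I$, define

$$\rho_i=\frac{\eta D}{2^iq},\qquad \lambda_i(e)=\frac{c_e}{\sigma B}+\frac{\ell_e}{\rho_i}+\frac1N.$$

Draw a partition from Lemma 1, applied to $G[U]$ and $\lambda_0$. Its parts are the clusters of level $0$. A cluster $C$ is *heavy* if $c(H[C])>B/q$, and *light* otherwise. For $i<I$, partition each heavy cluster $C$ of level $i$ by an independent application of Lemma 1 to $G[C]$ and $\lambda_{i+1}$. The parts are the clusters of level $i+1$.

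The clusters that are not subdivided are called *cells*. They partition $U$. Each level has fewer than $q$ heavy clusters, and all heavy cells have level $I$. A path in the tree of a level-$i$ cluster has cost at most $\sigma B$ and length at most $\rho_i$. At level $I$ its length is zero, since $\rho_I<1$.

Call an edge a *crossing* if it is severed or joins two different cells.

**Step 3: Shortcuts.** For each existing trunk $Q$ with fragments in $u$, process the heavy clusters in order of increasing level. Suppose the remaining fragments of $Q$ in $u$ visit the heavy cluster $C$ of level $i$. Let $x$ and $y$ be their first and last vertices in $C$, in the order of $Q$. If the path from $x$ to $y$ in $\tau_C$ is no longer than the entire subwalk $Q[x,y]$, substitute it for that subwalk.

We call the inserted path a *shortcut*. It is set aside, and does not count among the remaining fragments. A substitution may delete earlier shortcuts or fragments in other leaves, which preserves the invariants.

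After $C$ has been processed, the remaining edges of $Q$ in $H[C]$ have total length at most $\rho_i$. Indeed, none remain after a substitution, and otherwise $Q[x,y]$ is shorter than a path in $\tau_C$. At level $I$ the substitution always takes place, so no edge of $Q$ remains inside a heavy cell.

We bound the expected number of crossings that remain on $Q$ in $u$.

- Severed edges contribute at most $\eta^{-2}+3\eta$.
- Edges separated at level $0$ contribute at most $\kappa(1/\sigma+3q/\eta+1)$.
- For $i<I$, condition on the clusters of levels up to $i$. They determine the shortcuts of those levels. The remaining edges of $Q$ inside heavy level-$i$ clusters have total $\lambda_{i+1}$-length at most $1/\sigma+2q+1$. So level $i+1$ contributes at most $\kappa(1/\sigma+2q+1)$.

The sum is at most some $\Lambda=O(\sigma^{-1}\log^2N)$.

The first two bounds also apply to open paths. Call an open path *bad* if it contains a severed edge that is not costly, or if more than $\Lambda/\eta$ of its edges are severed or separated at level $0$. A given open path is bad with probability at most $5\eta$. By Markov's inequality, we can fix the random choices so that

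- there are at most $8\eta^{-2}$ costly edges;
- at most $4M\Lambda$ crossings remain on the existing trunks;
- bad paths have at most a $20\eta$ fraction of the weight of the open paths in $u$.

Discard every pair that has a bad open path.

**Step 4: The Wall.** Give a light cell $C$ the mass $c(H[C])$, and give each heavy cell mass zero. Each cell has mass at most $B/q$, and the total is at most $B$. Call a path *elementary* if it is a vertical path within $U$, or a path in the tree of a cell. An elementary path has cost at most $\eta^2B$ and length at most $D/\eta$.

*Claim. There are $O(1/\eta)$ elementary paths, with combined vertex set $W$, such that*

*(a) the cells meeting $W$ have total mass $O(\eta B)$;*

*(b) for each component of $G[U]-W$, the edges of $H[U]$ incident to it cost at most $B/2$.*

To prove the claim, start with all cells unmarked. Suppose some vertical path in $U$ meets only unmarked cells, and these have total mass at least $B/q$. Choose a minimal such path, call it a *spine*, and mark the cells it meets. By minimality their mass is at most $2B/q$. Repeat for as long as possible. This produces at most $q$ spines, and each marked cell meets exactly one of them.

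Delete the annuli beyond $U$. The annuli before $U$ are connected through $\tau$, so we may contract them to a vertex $o$. If there are none, attach a new vertex $o$ to the root. In the resulting planar graph, define a spanning forest whose roots are $o$ and the top vertices of the spines:

- Any other vertex of a spine points to its parent in $\tau$.
- In each marked cell $C$, fix one spine vertex. The vertices of $C$ off the spine point toward it along $\tau_C$.
- A vertex of an unmarked cell points to its parent in $\tau$ if it has one in $U$, and to $o$ otherwise.

Following the pointers, one climbs through unmarked cells until reaching $o$ or a marked cell. In the latter case one moves within that cell to its spine, and then climbs the spine. So the pointers have no cycle, and each root path, with $o$ removed, consists of at most three elementary paths. The unmarked cells it meets have mass less than $B/q$, since no further spine exists. The marked cells it meets have mass at most $2B/q$.

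Weight each vertex by the cost of its incident edges in $H[U]$. The total weight is at most $2B$. Lemma 2 with $\beta=1/4$ gives $O(\sqrt q)=O(1/\eta)$ root paths satisfying (b). They meet mass $O(\sqrt q\cdot B/q)=O(\eta B)$, which proves the claim.

We call the union of these elementary paths the *wall*. It costs $O(\eta B)$, and it need not be contained in $H$.

**Step 5: The Four Children.** Let $G^\circ$ be $G$ without the severed edges and the vertices of $W$. For each component of $G^\circ$, the unsevered edges of $H$ incident to it form a *block*, possibly empty. These blocks cost at most $B/2$ each, by (b) and the choice of $U$. Every other edge of $H$ forms a block by itself.

List the component blocks by their least vertex, followed by the single-edge blocks. Let the *median* be the first block at which the cumulative cost exceeds $B/2$. Group 1 consists of the earlier blocks, group 2 of the median, and group 3 of the later blocks. Let $S_i$ be the union of the components in group $i$, and add $W$ to $S_1$.

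For $i\le3$, child $i$ owns $T_u\cap S_i$. Its edges are those of group $i$, together with the wall if $S_i\ne\emptyset$. Child 4 owns no patches. Its edges are the wall, the sets $H[C]$ for the light cells $C$ meeting $W$, and the shortcuts made in Steps 3 and 6.

There are at most $M$ trunks, counting those created in Step 6, and each receives at most $q(I+1)$ shortcuts. By (6), all shortcuts together cost at most $\eta B$. Hence

$$\sum_{i=1}^4c(H_i)\le(1+O(\eta))B, \tag{8}$$

where $H_i$ is the edge set of child $i$. Moreover, each child either consists of a single edge of $H$ or costs at most $B/2+O(\eta B)\le2B/3$.

On each elementary path of the wall, choose at most $\eta^{-2}+1$ vertices so that every vertex of the path is within length $\eta D$ of one of them along the path. The hubs of each child are these vertices, the ends of the costly edges, and the old hubs. At most $\alpha$ hubs are new, which gives invariant 1.

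**Step 6: Rerouting.** A *stop* is a vertex of $W$ or an end of a costly edge. Let $P$ be a surviving open path in $u$. If $P$ has no stop, it lies in one component of $G^\circ$ and passes unchanged to the corresponding child.

Otherwise, consider each end of $P$ that is also an end of its route, say the patch $s$. Follow $P$ from $s$ to its first stop $x$. This portion has no severed edge and avoids $W$ before $x$, so it lies in the child that owns $s$. If $x\in W$, extend it along the wall by at most $\eta D$ to a hub $a$. Otherwise $x$ is itself a hub, and we set $a=x$. The result is a new open path, which satisfies invariant 3. At an end of $P$ where the route continues along a trunk, let both $x$ and $a$ be the hub at that end.

Denote the vertices obtained at the two ends by $x,a$ and $x',a'$. We say that $P$ *requests* $(a,a')$, with *middle* $P[x,x']$.

For each requested pair of hubs, take a request with the shortest middle and create one trunk. It follows the wall from $a$ to $x$, then the middle, then the wall from $x'$ to $a'$. Process the middle as in Step 3, but only for the heavy clusters of level $0$, and make every substitution regardless of length. This adds at most $q\rho_0=\eta D$ to its length.

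The new trunk is at most $3\eta D$ longer than the chosen middle, so its length is at most $3D$. At most $(J\alpha)^2$ trunks are created, which gives invariant 2. Replace each requesting path by its new open paths and the shared trunk. This increases its length by at most $5\eta D$.

No edge of a processed middle remains inside a heavy cluster of level $0$. Since $P$ is not bad, the middle has at most $\Lambda/\eta$ remaining crossings.

It remains to distribute the trunks among the children. Shortcuts and the wall portions of new trunks go to child 4. Cut the remaining parts of the old fragments and of the middles at both ends of every crossing. Each resulting walk with at least one edge is of one of three kinds:

- It is a single crossing, and so belongs to one block.
- It lies in an annulus other than $U$, or in a cell disjoint from $W$. Then it lies in one component of $G^\circ$, and so in one block.
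- It lies in a cell meeting $W$. This cell is light, because no trunk edges remain in heavy cells. So the walk lies in child 4.

Thus each walk lies in a single child. Let $X'$ consist of $X_u$, the hubs, and the ends of all these walks, shortcuts and wall portions. Every route is then a walk of the required form in the new root graph, and

$$|X'\setminus X_u|=O\big(\alpha+M\Lambda/\eta+MqI\big)=\mathrm{poly}. \tag{9}$$

This completes the split.

**Total Error.** A leaf that is split at depth $j$ has cost between $2$ and $(2/3)^jN$. The final height is therefore at most $J$. Add all zero-cost edges to every final leaf to make the layout complete.

By (8), its cost is at most $(1+O(\eta))^Jb$. Each pair has at most two open paths at each depth. Hence its route grows by at most $10J\eta D$ in total, and the discarded fraction of the weight is at most $40J\eta$. Our choice of $\eta$ gives the three required bounds. By (9), all portal sets have size at most some $k=\mathrm{poly}$.

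**Listing the Patch Sets.** The sets $S_i$ of a split are determined by $B$, the annuli, $U$, the wall, and the position of the median. There are at most $N$ values of $B$, and for each there are $O(N)$ different partitions into annuli. Given these data and $U$, a cell is specified by a partition index and a vertex at each of at most $I+1$ levels. An elementary path is specified by its ends and at most one cell.

Consequently, every $S_i$ belongs to a family of $N^{O(I/\eta)}$ sets that can be listed without knowing $F^*$ or the weights. Let $\mathcal T$ consist of $\emptyset$, $V$, and all intersections of at most $J$ sets from this family. It contains every $T_u$ and is computable in time $2^{\mathrm{poly}}$. $\square$

### Approximation Guarantee

Rounding errors accumulate with the height of a layout, not with its number of nodes.

**Lemma 3.** *If $A$ and $A'$ have the same type and each child $A_i$ $\theta$-dominates the child $A'_i$, then $A$ $\theta$-dominates $A'$.*

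*Proof.* Costs add. Corresponding children have equal portal distances, so $\Delta$, $y'$ and $Y'$ are the same for both layouts. By (3), it remains to consider $\chi_{ij}$. Replacing $A'_i$ by $A_i$ preserves at least a $\theta$ fraction of it, by (4). Replacing $A'_j$ by $A_j$ then preserves at least a $\theta$ fraction again, by the symmetric formula. $\square$

**Theorem 3.** *On an integer instance with kernel $\phi$, Planar-RDP returns a set $F$ with $c(F)\le(1+\epsilon)b$ such that, whenever $c(F^*)\le b$,*

$$\sum_{s,t}h_sh_t\,\phi(d_F(s,t))\ \ge\ (1-\epsilon)^2\sum_{s,t:\ d_{F^*}(s,t)\le D}h_sh_t\,\phi\big(d_{F^*}(s,t)+\epsilon D\big).$$

*Here the final selection is made among the layouts of cost at most $(1+\epsilon)b$.*

*Proof.* Apply Theorem 2, using the summands on the right as weights. It gives a layout $A'$ whose value $\sum h_sh_t\phi(d_{A'}(s,t))$ is at least $1-\epsilon$ times their sum.

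By induction and Lemma 3, every admissible layout of height at most $j$ is $(1-\gamma)^{j+1}$-dominated by a member of the corresponding list $\mathcal L_j$. Hence $\mathcal L_J(V,\emptyset)$ contains an $A$ with $c(A)\le c(A')$ and $z_A\ge(1-\epsilon)z_{A'}$.

With no portals, $z_A(y_0)$ is the sum of $h_sh_t$ over the pairs at distance at most $y_0$. On the finitely many distances that occur, $\phi$ is a nonnegative combination of threshold functions. So the value of $A$ is at least $1-\epsilon$ times that of $A'$. The theorem follows from (2). $\square$

### Runtime Analysis

A layout of height at most $J$ has at most $4^JN$ vertices. The sum of any two finite distances in it is therefore at most $R=2\cdot4^JN^2=N^{O(1)}$. Both $\nu_A$ and $z_A$ have the form

$$f(y)=\sum_j w_j\,\mathbf 1[\,a_{ji}\le y_i\text{ for some }i\,]. \tag{10}$$

There are $r\le k^2+1$ coordinates $i$, the entries $a_{ji}$ lie in $\{0,\dots,R,\infty\}$, and the $w_j$ are positive integers with sum at most $N^4$. Only thresholds in $\{-1,\dots,R\}$ matter. We count these functions by sensitivity sampling [17].

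**Lemma 4.** *There is a family of $2^{\mathrm{poly}}$ functions such that every $f$ of the form (10) is, at every argument, within a factor $e^{\pm\gamma/2}$ of one fixed member.*

*Proof.* The zero function needs one member, so assume that there is at least one item $j$ and one coordinate. Define

$$W_{ji}=\sum_{j':\,a_{j'i}\le a_{ji}}w_{j'},\qquad s_j=\sum_i\frac{w_j}{W_{ji}},\qquad S=\sum_js_j.$$

For fixed $i$, sorting by $a_{ji}$ bounds $\sum_jw_j/W_{ji}$ by a harmonic sum. Hence $1\le S\le r(1+4\ln N)$.

Draw $j$ with probability $s_j/S$, and estimate $f(y)$ by $Sw_j/s_j$ times the indicator in (10). This estimate is unbiased. If $a_{ji}\le y_i$, then $w_j/s_j\le W_{ji}\le f(y)$. So the estimate lies in $[0,Sf(y)]$.

By Chernoff's bound and a union bound over $(R+2)^r$ arguments, some average of $m=O(S\gamma^{-2}r\log R)$ samples is everywhere within a factor $e^{\pm\gamma/4}$ of $f$. Its coefficients lie between $1/(mr)$ and $SN^4$. Round them to powers of $e^{\gamma/4}$. The result is described by $m$ vectors and $m$ exponents, which takes poly bits. $\square$

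Suppose two candidates for a list have the same portal distances, and Lemma 4 assigns them the same approximations to $\nu$ and to $z$. Then the earlier one $(1-\gamma)$-dominates the later one, so they are not both kept. Every list therefore has $2^{\mathrm{poly}}$ members.

The same bound holds for the number of types, the number of candidates, and the time to test (5) at all relevant arguments. Planar-RDP thus runs in time $2^{\mathrm{poly}}$. It is deterministic, since random choices appear only in the analysis.

*Proof of Theorem 1.* We may assume that $\epsilon\le1/2$, $b>0$ and $h_{\max}=\max_vh_v>0$. The diagonal terms of (1) give $OPT\ge h_{\max}^2$. Let $\theta=1-\epsilon/n$, and let $D$ be the least integer with $\theta^D\le\epsilon/n^2$. Define

$$\hat\ell_e=\min\{j\ge0:\theta^j\le p_e\},\quad \hat c_e=\Big\lceil\frac{nc_e}{\epsilon b}\Big\rceil,\quad \hat b=\Big\lfloor\frac n\epsilon\Big\rfloor+n,\quad \hat h_v=\Big\lfloor\frac{n^2h_v}{\epsilon h_{\max}}\Big\rfloor,$$

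where $j$ ranges over the integers. Delete the edges with $c_e>b$ or $\hat\ell_e>D$. Connect the components, preserving planarity, with dummy edges of cost $3\hat b$ and length zero, which no output can afford. This is an integer instance with $N=(n/\epsilon)^{O(1)}$. The surviving edges of an optimal solution have rounded cost at most $\hat b$.

Apply Theorem 3 with $\phi(d)=\theta^d$ and accuracy $\epsilon'=\epsilon/\lceil\log_2(2n^2/\epsilon)\rceil$. The output has true cost at most $(1+\epsilon)^2b$. After undoing the scaling of habitats, its rounded value is at most its true value. For the optimal solution, the losses are as follows.

- Rounding habitats loses at most $2\epsilon h_{\max}^2$.
- Rounding lengths preserves at least a fraction $\theta^n\ge1-\epsilon$ of the probability of each simple path.
- Pairs at rounded distance above $D$ contribute at most $\epsilon h_{\max}^2$. The other pairs use no deleted edge.
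- The additional distance $\epsilon'D$ preserves a fraction $\theta^{\epsilon'D}\ge e^{-\epsilon}$, since $\theta^D\ge\epsilon/(2n^2)$.

Thus $z(F)\ge(1-O(\epsilon))OPT$. Rescaling $\epsilon$ completes the proof. $\square$

### The Role of Planarity

**Proposition 1.** *Theorem 1 fails for general undirected graphs at $\epsilon=1/20$, unless every problem in NP has a quasi-polynomial-time algorithm.*

*Proof.* By Feige's theorem [21], it is NP-hard to distinguish set systems on $m$ elements in which $b$ sets cover everything from those in which any $b$ sets cover at most $0.64m$ elements. By duplicating elements, assume that $m\ge1000$.

Let $p=1/10$. Create a root of habitat $pm$, a patch of habitat $0$ for each set, and a patch of habitat $1$ for each element. Join each set to its elements by free edges of probability $p$, and to the root by an edge of cost $1$ and probability $1$.

In the first case, $OPT\ge4p^2m^2$. In the second case, $1.05b$ sets cover at most $0.672m$ elements. An uncovered element reaches the root with probability at most $p^3$, and distinct elements reach each other with probability at most $p^2$. Every solution of cost at most $1.05b$ therefore has value at most

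$$\big(2+2(0.672+p^2)\big)p^2m^2+m<0.95\cdot4p^2m^2.$$

The guarantee of Theorem 1 would distinguish the two cases. $\square$

## 6 Meeting the Budget Exactly

Theorem 1 remains quasi-polynomial when its accuracy is inverse polylogarithmic. To avoid excess spending, it therefore suffices to save that small a fraction of the cost of an optimal solution.

**Theorem 4.** *For undirected planar instances of (1), a set $F$ with $c(F)\le b$ can be computed deterministically such that*

1. *$z(F)\ge(1/5-\epsilon)OPT$, in time $2^{\mathrm{poly}(\log n,1/\epsilon)}$;*
2. *$z(F)\ge(1-\epsilon)OPT$, in time $2^{\mathrm{poly}(\log n,1/\epsilon,1/\zeta)}$, provided every action of positive cost has probability at most $1-\zeta$, where $\zeta>0$.*

We return to the lengths $\ell_e=-\ln p_e$. The *value* of a walk $P$ from $s$ to $t$ is $h_sh_te^{-\ell(P)}$.

**Lemma 5.** *For $\epsilon\le1/4$ there is $K=\mathrm{poly}(\log n,1/\epsilon)$, with $K\ge3$, such that every $F\subseteq E$ has the following structure. There are walks in $F$, at most one per ordered pair, with total value at least $(1-O(\epsilon))z(F)$. There is also a partition of $F$ into at most $K$ classes, each of which is either*

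- *minor, meaning that the walks using its edges have total value at most $2\epsilon z(F)$; or*
- *short, meaning that it is a single edge or is contained in a path of $F$ of length at most $\epsilon$.*

*Proof.* Let $L=\ln(n^2/\epsilon)$. Take a shortest path for each pair at distance at most $L$. The other pairs contribute at most $\epsilon z(F)$. In each component of $(V,F)$, form annuli of width $L/\epsilon$ by length, with a random offset. Discard the paths that meet two annuli. For some choice of offsets, they have value at most $\epsilon z(F)$.

Add the value of each remaining path to the weights of both its ends. At most $2/\epsilon$ annuli have weight above $\epsilon z(F)$. For each of them, delete the later annuli and contract the earlier ones as in Step 4. Apply Lemma 2 to the shortest-path tree with $\beta=\epsilon/2$. Altogether this gives $O(\epsilon^{-2})$ separator paths in $F$, each of length at most $L/\epsilon$. Deleting them leaves, within every annulus, components of weight at most $\epsilon z(F)$. Collect these components into $O(1/\epsilon)$ groups of weight at most $2\epsilon z(F)$.

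Place $O(L/\epsilon^2)$ hubs on each separator path so that each of its vertices is within $\epsilon$ of a hub along it. Fix a shortest path in $F$ between every two hubs at distance at most $L+2\epsilon$. The separator paths and these fixed paths form the *backbone*. If the path of a pair meets the separators, reroute the portion between its first and last meeting through the two nearby hubs and their fixed path. This adds at most $4\epsilon$ to its length.

Cut each backbone path greedily into $O(L/\epsilon^2)$ pieces, each a single edge or a path of length at most $\epsilon$. Assign each backbone edge to one piece containing it. This defines the short classes.

For each group, form a class from the other edges that lie within an annulus and are incident to the group. A walk using such an edge has an end in that group, so the class is minor. All remaining edges are unused and form one more minor class. $\square$

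*Proof of Theorem 4.* We may assume that $\epsilon$ is small. We prove both parts with $O(\epsilon)$ in place of $\epsilon$. Apply Lemma 5 to an optimal solution $F^*$.

For part 1, delete the most expensive class, leaving cost at most $(1-1/K)b$. If the walks using that class have value at most $\frac45OPT$, the remaining edges have value at least $(1/5-O(\epsilon))OPT$.

Otherwise the class is short, and all these walks pass within distance $\epsilon$ of a single vertex $x$. Then

$$\nu:=\sum_sh_se^{-d_{F^*}(s,x)}\quad\text{satisfies}\quad\nu^2\ge\tfrac45e^{-2\epsilon}OPT.$$

Consider a shortest-path tree from $x$ in $F^*$, and let $B\le b$ be its cost. Its vertices can be covered by two subtrees of cost at most $2B/3$ each. This is immediate if deleting some edge leaves two sides of cost at most $B/2$. Otherwise, orient each edge toward its side of cost above $B/2$. At a sink every branch costs less than $B/2$, and the branches can be divided into two groups of cost at most $2B/3$.

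One of the two subtrees contains patches contributing at least $\nu/2$ to $\nu$. Within it, the distance from $s$ to $t$ is at most $d_{F^*}(s,x)+d_{F^*}(x,t)$. So its value is at least $\nu^2/4$.

In both cases, some solution of cost at most $(1-1/K)b$ has value at least $(1/5-O(\epsilon))OPT$. Apply Theorem 1 with that budget and accuracy $\min(\epsilon,1/K)$. Its output costs at most $b$.

For part 2, first decrease $\epsilon$ to at most $\zeta/2$. An edge of positive cost has length at least $\zeta>\epsilon$, so each short class contains at most one such edge. Let $F_0$ be the set of these edges. Since $|F_0|\le K$, we can try all affordable possibilities for it.

Make $F_0$ free and put $b'=b-c(F_0)$. The remaining cost of $F^*$ lies in minor classes. Deleting the most expensive of these leaves cost at most $(1-1/K)b'$ and value at least $(1-O(\epsilon))OPT$. Apply Theorem 1 with that budget and accuracy $\min(\epsilon,1/K)$. Its output has true cost at most $b'+c(F_0)=b$. Return the best output over all choices of $F_0$. $\square$

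## 7 Conclusion

We have shown that rounded dynamic programming can maximize the probability of connectivity on every undirected planar network, in quasi-polynomial time and with arbitrarily small losses in value and budget. The budget can be met exactly at a constant loss in value, or at an arbitrarily small loss when paid repairs are imperfect by a fixed margin.

The exponents in the running time are large, and we do not propose the algorithm as a practical tool. Three questions remain: whether the running time can be made polynomial, whether the exact budget admits a $(1-\epsilon)$-approximation when repairs can be perfect, and whether the results extend to asymmetric passage probabilities.

## Supplementary Material

**Proof of Lemma 1.** For any edge weights $w_e\ge0$, region growing [18] finds in polynomial time a partition into clusters, each spanned by a tree of $\lambda$-radius at most $1/2$, whose separated edges have weight at most $\kappa_0\sum_ew_e\lambda(e)$. Here $\kappa_0=O(\log N)$.

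Let $x_e=1/(N\lambda(e))\le1$, and let $n_e$ count the partitions so far that separate the ends of $e$. Run region growing $N$ times, each time with weights $w_e=x_e(1+x_e)^{n_e}$. The potential $\Phi=\sum_e(1+x_e)^{n_e}$ increases in each round by the weight of the separated edges, which is at most $\kappa_0\Phi/N$. At the end, $\Phi\le Ne^{\kappa_0}$. Since $1+x\ge2^x$ on $[0,1]$, we obtain

$$n_ex_e\le\kappa:=\log_2(Ne^{\kappa_0}).$$

Equivalently, $n_e/N\le\kappa\lambda(e)$. $\square$

**Proof of Lemma 2.** Fix a plane embedding. Replace each tree of the forest by the cycle that walks around it, with one copy of a vertex for each visit. A one-vertex tree remains a single vertex. Attach each non-forest edge to the copies at whose corners it was drawn. Inside each cycle, add a vertex adjacent to all the copies on it.

The new graph is planar and has a dominating set of size $r$. Such graphs have treewidth $O(\sqrt r)$ [20]. Put the weight of each original vertex on one of its copies. In a rooted tree decomposition, repeatedly take a lowest bag whose subtree has remaining weight above a $\beta$ fraction of the total. Remove that bag and set its subtree aside. This happens at most $1/\beta$ times. We obtain $O(\sqrt r/\beta)$ vertices whose removal leaves components with at most a $\beta$ fraction of the weight.

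For each removed copy, take the forest path from its original vertex to the root. Suppose $v$ lies on none of these paths. Then no copy of $v$ or of a descendant of $v$ was removed. These copies form a contiguous part of a cycle, so all copies of $v$ remain in one component. Adjacent original vertices have adjacent copies. Therefore each component left after deleting the paths maps into a single remaining component of the new graph, and it inherits the weight bound. $\square$
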